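# A Complete Graphical Criterion for the Signs of Partial Correlations in Feedback Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes (1995) showed that d-separation determines which partial correlations a linear structural equation model, recursive or not, forces to be zero. Here that result is strengthened to a characterization of which partial correlations are forced to be non-negative or non-positive when the signs of some or all of the coefficients are given. The criterion is necessary and sufficient, allows feedback and correlated errors, and applies to every non-principal minor of the covariance matrix. When no signs are given, the criterion for partial correlations reduces to d-separation. It rests on an exact path rule for partial covariances, and it can be decided in randomized polynomial time. For stable feedback systems with uncorrelated errors a different characterization is obtained, and the decision problem is shown to be coNP-complete.

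## 1. INTRODUCTION

The graph of a linear structural equation model (SEM) constrains its covariance matrix. Spirtes (1995, Theorem 3) proved that a directed graph, cyclic or acyclic, entails $\rho_{XY\cdot\mathbf Z}=0$ exactly when $X$ and $Y$ are d-separated given $\mathbf Z$; see also Koster (1996). Correlated errors were treated further by Spirtes et al. (1998) and Koster (1999). Trek separation extends the result to the vanishing of arbitrary minors (Sullivant, Talaska and Draisma, 2010), and Draisma, Sullivant and Talaska (2013) expand the non-vanishing minors without cancellation, allowing cycles.

These results do not say whether a d-connection produces a positive or a negative dependence. A polynomial with monomials of both signs may still have constant sign, so even a cancellation-free expansion leaves the question open. Yet the signs of coefficients are often known when their magnitudes are not. The obvious rule is to multiply the signs along each d-connecting path, changing sign at each collider. As Section 3 shows, that rule is neither sound nor complete, even for acyclic graphs.

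Several partial answers exist. Wellman (1990) and VanderWeele and Robins (2010) give sufficient conditions for the sign of an association in non-parametric acyclic models. Peña (2020, 2023) extends the path analysis of Wright (1934) to partial covariances in singly connected diagrams and in some other restricted cases. Chaudhuri (2014) compares squared partial correlations in polytrees. Jones and West (2005) give a path decomposition for undirected models. In qualitative matrix theory, Bassett, Maybee and Quirk (1968) and Shader (1995) study when a sign pattern fixes the signs of an entire solution vector, for square systems and least squares problems respectively. I know of no earlier complete criterion for the sign of a partial correlation in an arbitrary directed graph, even an acyclic one.

This paper supplies such a criterion. A partial covariance is written as a sum over certain walks, called anchored routes, in which each term is a signed product of coefficients times a non-negative factor (Theorem 1). A partially signed graph entails $\rho_{XY\cdot\mathbf Z}\ge0$ if and only if every anchored route is positive (Theorem 2). Spirtes's theorem is the case in which no signs are given. The same criterion settles the signs of tetrad differences and larger minors. Although the even directed cycle problem reduces to it, it can be tested in randomized polynomial time (Theorem 3).

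Section 2 introduces routes and proves three lemmas. Section 3 contains the path rule and the criterion, and Section 4 the algorithm. Section 5 considers models that are required to be stable.

## 2. SIGNED GRAPHS AND ROUTES

A **mixed graph** $G$ has a finite vertex set $\mathbf V$, directed edges $u\to v$, and bidirected edges $u\leftrightarrow v$, always between distinct vertices. Any of $u\to v$, $v\to u$ and $u\leftrightarrow v$ may occur together. In a **signed graph** every edge also carries a label $+$, $-$ or $?$, the last meaning that its sign is unspecified. The **latent version** $G^L$ replaces each edge $u\leftrightarrow v$ by a new vertex $T$, an edge $T\to u$ labelled $+$, and an edge $T\to v$ with the old label.

Every vertex counts as its own ancestor. In a directed graph, $X$ and $Y$ are **d-connected** given $\mathbf Z$ if they are joined by a path without repeated vertices whose non-colliders lie outside $\mathbf Z$ and whose colliders are ancestors of $\mathbf Z$. Equivalently, they are joined by a path avoiding $\mathbf Z$ in the moral graph of the ancestors of $\{X,Y\}\cup\mathbf Z$ (Lauritzen et al., 1990; Spirtes, 1995). For a mixed graph, d-connection means d-connection in $G^L$.

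Fix $k\ge1$, lists $\mathbf X=(X_1,\dots,X_k)$ and $\mathbf Y=(Y_1,\dots,Y_k)$ of $2k$ distinct vertices, and a set $\mathbf Z$ containing none of them. Put $\mathbf U=\mathbf V\setminus\mathbf Z$.

The **equation graph** $H$ is an undirected graph with a **variable node** $v$ for each $v\in\mathbf U$ and an **equation node** $[v]$ for each $v\in\mathbf V$. (Graphs on variables and equations are familiar from the theory of causal ordering; see Blom, van Diepen and Mooij, 2021.) Its edges are:

1. an **own edge** between $v$ and $[v]$, for each $v\in\mathbf U$;
2. an edge between $u$ and $[v]$, for each edge $u\to v$ with $u\in\mathbf U$;
3. an edge between $[u]$ and $[v]$, for each edge $u\leftrightarrow v$.

Edges of the last two kinds are identified with the corresponding edges of $G$.

A **route** is a path in $H$ between two variable nodes, with no repeated node. An equation node on a route is a **collider** if the route does not use an own edge at that node. Contracting the own edges turns a route into a walk in $G$ whose non-colliders lie outside $\mathbf Z$. This walk can visit a vertex twice, once as a collider and once using only edges out of that vertex.

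A **system** $\pi$ consists of $k$ node-disjoint routes, from $X_i$ to $Y_{\sigma(i)}$ for some permutation $\sigma$. If it has $c$ colliders in all, put
$$s(\pi)=\operatorname{sgn}(\sigma)(-1)^c .$$
The system is **positive** if it has no edge labelled $?$ and $s(\pi)$ times the product of its labels is $+1$. It is **negative** if it has no edge labelled $?$ and this product is $-1$.

An **anchor** for $\pi$ is a matching that pairs every variable node not on $\pi$ with an adjacent equation node not on $\pi$. Thus each unused variable receives a separate unused equation in which it appears. A system is **anchored** if it has an anchor.

**Lemma 1:** The systems of $G$ correspond one-to-one with those of $G^L$. The correspondence preserves being positive, being negative and being anchored, in both directions.

*Proof.* Passing to $G^L$ subdivides the edge between $[u]$ and $[v]$ by a variable node $T$, and attaches to $T$ a node $[T]$ of degree one. No route can use $[T]$, so routes, colliders and products of labels correspond. An anchor for $G$ extends to $G^L$ by pairing each unused $T$ with $[T]$. An anchor for $G^L$ restricts to $G$, since no original variable node is adjacent to $[T]$. ∎

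**Lemma 2:** There is an anchored route from $X$ to $Y$ if and only if $X$ and $Y$ are d-connected given $\mathbf Z$.

*Proof.* By Lemma 1, assume that $G$ is directed. Let $\mathbf N$ be the set of non-ancestors of $\{X,Y\}\cup\mathbf Z$. It has equally many variable nodes and equation nodes, and its variable nodes are adjacent only to its equation nodes. A route from $X$ to $Y$ that meets these nodes therefore uses more of the equation nodes than of the variable nodes, and has no anchor. So an anchored route stays among the ancestors. Successive variable nodes on it appear in a common equation, and hence are adjacent in the moral graph. This proves d-connection.

The converse uses a standard minimal path argument. Choose a d-connecting path, and for each collider a directed path to $\mathbf Z$, called its branch, so that the total length of the branches is least. Each branch meets $\mathbf Z$ only at its last vertex.

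Suppose that the branch of a collider $v$ returns to the path, first at $w$. Replace the part of the path between $v$ and $w$ by that part of the branch. The new path is d-connecting, $v$ is no longer a collider, and $w$ can use the rest of the branch if it is a collider. This reduces the total length, so no branch returns to the path.

Suppose next that the branch of $v$ meets that of another collider $v'$, first at $w$. Replacing the part of the path between $v$ and $v'$ by $v\to\dots\to w\leftarrow\dots\leftarrow v'$ again reduces the total length. So the branches are disjoint.

The path now gives a route. Pair each non-final vertex of a branch with the equation node of its successor, and every other unused variable node $v$ with $[v]$. This is an anchor. ∎

The next lemma is the classical flow graph expansion (Mason, 1956; Coates, 1959), together with its counterpart for permanents. For a square matrix $A$ whose indices include $\mathbf X$ and $\mathbf Y$, form $A^*$ by replacing each row $Y_i$ with the unit row having its 1 in column $X_i$.

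**Lemma 3:** Let $\pi$ range over families of $k$ disjoint sequences of distinct indices, running from $X_i$ to $Y_{\sigma(i)}$. Write $pq\in\pi$ if $q$ immediately follows $p$, and let $A[\pi]$ be the principal submatrix on the indices not in $\pi$. Then
$$\det A^*=\sum_\pi \operatorname{sgn}(\sigma)\prod_{pq\in\pi}(-A_{pq})\,\det A[\pi],\qquad
\operatorname{per}A^*=\sum_\pi\prod_{pq\in\pi}A_{pq}\,\operatorname{per}A[\pi].$$
If $A$ is invertible, then $\det A^*=\det A\cdot\det\big((A^{-1})_{\mathbf{XY}}\big)$.

*Proof.* A permutation contributing to $\det A^*$ or $\operatorname{per}A^*$ sends $Y_i$ to $X_i$. Following it from each $X_i$ until it reaches $\mathbf Y$ gives a family $\pi$, and it permutes the remaining indices arbitrarily. If $\pi$ has $e$ steps, the part of the permutation on $\pi$ acts on $e+k$ indices and has as many cycles as $\sigma$. Its sign is therefore $(-1)^e\operatorname{sgn}(\sigma)$. For the last statement, $A^*A^{-1}$ is the identity matrix with row $Y_i$ replaced by row $X_i$ of $A^{-1}$. ∎

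## 3. SIGNS IN NON-RECURSIVE LINEAR MODELS

A **model** of a signed graph $G$ is a linear SEM
$$\mathbf V=B\mathbf V+\varepsilon,\qquad \operatorname{Cov}(\varepsilon)=\Omega,$$
in which $M=I-B$ is invertible and $\Omega$ is positive definite. The coefficient $B_{vu}$ is non-zero exactly when $u\to v$ is an edge. For $u\ne v$, the coefficient $\Omega_{uv}$ is non-zero exactly when $u\leftrightarrow v$ is an edge. Coefficients on edges labelled $+$ or $-$ have those signs. The graph **entails** a statement if the statement holds in all of its models.

The covariance matrix is $\Sigma=M^{-1}\Omega M^{-\top}$. Put
$$\Sigma_{\mathbf{XY}\cdot\mathbf Z}=\Sigma_{\mathbf{XY}}-\Sigma_{\mathbf{XZ}}\Sigma_{\mathbf{ZZ}}^{-1}\Sigma_{\mathbf{ZY}},\qquad \Delta=\det\Sigma_{\mathbf{XY}\cdot\mathbf Z}.$$
For $k=1$, $\Delta$ is the partial covariance and has the sign of $\rho_{XY\cdot\mathbf Z}$. In general, $\Delta\det\Sigma_{\mathbf{ZZ}}$ is the minor of $\Sigma$ with rows $(\mathbf X,\mathbf Z)$ and columns $(\mathbf Y,\mathbf Z)$. Up to the order of rows and columns, every non-principal minor has this form.

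For a system $\pi$, let $w(\pi)$ be the product of the coefficients on its edges, with an own edge contributing $M_{vv}=1$. Let $\mathbf E$ index the equation nodes not on $\pi$, and $\mathbf W$ the variable nodes not on $\pi$. Define
$$D(\pi)=\det\Omega_{\mathbf{EE}}\cdot\det\big(M_{\mathbf{EW}}^\top\,\Omega_{\mathbf{EE}}^{-1}\,M_{\mathbf{EW}}\big),$$
where an empty determinant is 1. Let $D_0$ be the same expression with $\mathbf E=\mathbf V$ and $\mathbf W=\mathbf U$.

**Theorem 1:** In every model, $D_0>0$, $D(\pi)\ge0$ for each system $\pi$, and
$$\Delta=\sum_{\pi\ \mathrm{anchored}}s(\pi)\,w(\pi)\,\frac{D(\pi)}{D_0}.$$

*Proof.* Since $\Omega$ is positive definite, $D(\pi)\ge0$, with strict inequality exactly when $M_{\mathbf{EW}}$ has independent columns. For the same reason $D_0>0$. If $M_{\mathbf{EW}}$ has independent columns, a non-zero term of a non-zero maximal minor gives an anchor. Hence $D(\pi)=0$ unless $\pi$ is anchored.

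Consider the symmetric matrix
$$K=\begin{pmatrix}\Omega&-M_{\mathbf{VU}}\\-M_{\mathbf{VU}}^\top&0\end{pmatrix},$$
indexed by the equation nodes followed by the variable nodes. Its non-zero off-diagonal entries correspond to the edges of $H$. Note that $M_{\mathbf{VU}}^\top\Omega^{-1}M_{\mathbf{VU}}=(\Sigma^{-1})_{\mathbf{UU}}$, whose inverse is $\Sigma_{\mathbf{UU}\cdot\mathbf Z}$. Taking Schur complements shows that the variable block of $K^{-1}$ is $-\Sigma_{\mathbf{UU}\cdot\mathbf Z}$, and that
$$\det K=(-1)^{|\mathbf U|}D_0,\qquad \det K[\pi]=(-1)^{|\mathbf W|}D(\pi).$$
Put $N=(-1)^{|\mathbf U|+k}\det K^*$. The last statement of Lemma 3 gives $\Delta=N/D_0$.

Suppose that $\pi$ has $\ell$ edges of $G$, $o$ own edges, $a$ variable nodes and $c$ colliders. It has $c+o$ equation nodes and $\ell+o+k$ nodes in all, so $a=\ell+k-c$. The product of $-K_{pq}$ along $\pi$ is $(-1)^\ell w(\pi)$, and $|\mathbf W|=|\mathbf U|-a$. Lemma 3 therefore gives
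$$N=\sum_\pi \operatorname{sgn}(\sigma)(-1)^{k+\ell-a}w(\pi)D(\pi)=\sum_\pi s(\pi)\,w(\pi)\,D(\pi).\tag{1}$$
∎

Identity (1) does not require $M$ to be invertible. Nor does it require a unit diagonal, provided that an own edge contributes $M_{vv}$ to $w(\pi)$ and an edge $u\to v$ contributes $-M_{vu}$. Both facts are used below.

**Theorem 2:** Let $G$ be a signed graph, possibly with directed cycles and bidirected edges.

1. $G$ entails $\Delta\ge0$ if and only if every anchored system is positive.
2. $G$ entails $\Delta\le0$ if and only if every anchored system is negative.
3. $G$ entails $\Delta=0$ if and only if there is no anchored system.

*Proof.* Sufficiency follows from Theorem 1. For necessity in part 1, let $\pi$ be a system that is not positive and has an anchor $\mu$. Give signs to the edges labelled $?$ so that $\pi$ becomes negative. This is possible because $\pi$ uses each edge at most once.

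Define $M^0$ by giving absolute value 1 to the entries corresponding to edges of $\pi\cup\mu$. An own edge gets the entry $+1$, and an edge $u\to v$ gets the sign opposite to its label. All other entries, including the other diagonal entries, are zero. Define $\Omega^0$ to have unit diagonal, entries $\pm1/3$ of the prescribed signs on the bidirected edges of $\pi$, and zeros elsewhere. It is strictly diagonally dominant, and so positive definite.

At $(M^0,\Omega^0)$ the only system with non-zero $w$ is $\pi$, since its routes are components of the graph $\pi\cup\mu$. Also $D(\pi)=1$. Hence $N<0$ by (1).

Since $N$ is a polynomial, it stays negative under small perturbations. Choose a nearby $(M,\Omega)$ in which the diagonal of $M$ is positive, every edge of $G$ has a non-zero entry of the appropriate sign, and $\Omega$ is positive definite. We may also take $M$ invertible, since $\det M$ is a non-zero polynomial in the free entries. Let $\Lambda$ be the diagonal matrix with entries $1/M_{vv}$. Replacing $(M,\Omega)$ by $(\Lambda M,\Lambda\Omega\Lambda)$ preserves all signs and the matrix $M^{-1}\Omega M^{-\top}$. The result is a model of $G$ with $\Delta<0$.

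Part 2 is proved in the same way, and part 3 follows from parts 1 and 2. ∎

If every label is $?$, no system is positive or negative. For $k=1$, all three conditions then reduce to d-separation by Lemma 2. This recovers Theorem 3 of Spirtes (1995) and its extension to correlated errors. By Lemma 1, replacing correlated errors with latent common causes preserves every entailed weak sign of a minor, as well as every entailed zero.

Three examples illustrate the criterion.

*A feedback model.* In the graph $X_1\to X_3\rightleftarrows X_4\leftarrow X_2$ discussed by Spirtes, the local Markov property fails because $X_1$ and $X_4$ are d-connected given $\{X_2,X_3\}$. The only route is $X_1,[X_3],X_4$. It is anchored and has one collider, so the partial correlation has the sign of $-B_{31}B_{34}$.

*Ordinary paths are not sound.* Take
$$Y=aX+bS+\varepsilon_Y,\qquad Z=cY+dS+\varepsilon_Z,$$
where $X,S,\varepsilon_Y,\varepsilon_Z$ are uncorrelated with unit variances. The only path from $X$ to $Y$ without repeated vertices is $X\to Y$. Given $Z$ there is a second anchored route, $X\to Y\leftarrow S\to Z\leftarrow Y$. Theorem 1 gives
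$$\Sigma_{XY\cdot Z}=\frac{a(1+d^2)+abcd}{\operatorname{Var}Z},$$
which is negative at $(a,b,c,d)=(1,3,1,-1)$.

*Ordinary paths are not complete.* Take the edges $X\to C_1\leftarrow W\to C_2\leftarrow Y$ and $C_1\to Z\leftarrow C_2$. The path through $W$ is d-connecting given $Z$. Its route is not anchored, because $C_1$ and $C_2$ both need $[Z]$. So the sign of $\rho_{XY\cdot Z}$ is fixed by the path through $Z$, whatever the signs of the edges out of $W$.

A second expansion will be useful. Let $\Omega$ be diagonal. For each set $\mathbf R$ of $|\mathbf U|-1$ vertices, let $\xi^{\mathbf R}$ be the vector of alternately signed maximal minors of $M_{\mathbf{RU}}$. It spans the kernel of $M_{\mathbf{RU}}$ if that matrix has full row rank, and is zero otherwise. The Cauchy–Binet formula, applied to the adjugate of $M_{\mathbf{VU}}^\top\Omega^{-1}M_{\mathbf{VU}}$, gives
$$\Sigma_{\mathbf{UU}\cdot\mathbf Z}=\frac1{D_0}\sum_{\mathbf R}\Big(\prod_{v\notin\mathbf R}\Omega_{vv}\Big)\,\xi^{\mathbf R}(\xi^{\mathbf R})^\top.\tag{2}$$
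If the variances outside a given $\mathbf R$ tend to infinity together while the others stay fixed, the term for $\mathbf R$ dominates whenever it is non-zero.

**Corollary 1:** The smallest closed interval containing the values of $\rho_{XY\cdot\mathbf Z}$ in all models of $G$ is $\{0\}$, $[0,1]$, $[-1,0]$ or $[-1,1]$. Theorem 2 determines which.

*Proof.* Small coefficients and unit error variances make the partial correlation arbitrarily close to 0. Suppose that it is negative in some model of $G$. By Theorem 2 and Lemma 1 it is negative in some model of $G^L$, and then (2) gives a set $\mathbf R$ with $\xi^{\mathbf R}_X\xi^{\mathbf R}_Y<0$. Letting that term dominate sends the partial correlation to $-1$. Every model of $G^L$ has a model of $G$ as its margin on $\mathbf V$, so the infimum for $G$ is also $-1$. Positive values are treated in the same way. ∎

The criterion also determines when the direction of confounding bias is known.

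**Corollary 2:** Suppose that $G$ has no directed cycles and that $\mathbf Z$ contains no descendant of $X$. Let $\tau$ be the total effect of $X$ on $Y$, and $b$ the coefficient of $X$ in the linear regression of $Y$ on $X$ and $\mathbf Z$. Form $G'$ by deleting the directed edges out of $X$. Then $G$ entails $b\ge\tau$ if and only if every anchored route from $X$ to $Y$ in $G'$ is positive.

*Proof.* Deleting those edges leaves the random variables $X$ and $\mathbf Z$ unchanged and replaces $Y$ by $Y-\tau X$. So $b-\tau$ has the sign of the partial covariance in the resulting model of $G'$. Every model of $G'$ arises in this way, and Theorem 2 applies. ∎

## 4. DECIDING ENTAILMENT

A simple graph search decides d-separation. The signed problem is more delicate, because it includes the even directed cycle problem.

To see this, label all edges of a directed graph $-$. For a vertex $Y$, add a new vertex $X$ with a positive edge $X\to Y$. Then $\operatorname{Cov}(X,Y)$ has the sign of $(M^{-1})_{YY}$. If there is no even directed cycle, all principal minors of $M$ are positive, and so is the covariance. If $Y$ lies on an even cycle, coefficients equal to $-2$ on that cycle and near 0 elsewhere make the covariance negative. Thus $|\mathbf V|$ entailment queries detect an even cycle.

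That problem was open for many years before Robertson, Seymour and Thomas (1999) and McCuaig (2004) solved it. The algorithm below compares a permanent with a determinant modulo 4, a device that Björklund, Husfeldt and Kaski (2022) used to find shortest even cycles. It needs two published results:

- The permanent of an $h\times h$ matrix with entries in $\mathbb Z_4[t]$ of degree at most $d$ can be computed in time polynomial in $h$ and $d$ (Björklund and Husfeldt, 2019).
- If a non-zero polynomial of degree at most $h$ over an integral domain is evaluated at arguments drawn independently and uniformly from a set of $q$ elements, the value is zero with probability at most $h/q$ (Schwartz, 1980).

**Theorem 3:** There is a randomized algorithm, running in time polynomial in $|\mathbf V|$, that decides whether a signed graph entails $\Delta\ge0$. If the inequality is entailed, the algorithm always says so. Otherwise it reports that the inequality is not entailed with probability at least $1/2$. No bound on $k$ or $|\mathbf Z|$ is required.

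*Proof.* By Lemma 1, assume that $G$ is directed. To handle the label $?$, run the test once with all such labels replaced by $+$, and once for each such edge with that label alone replaced by $-$. Every anchored system of $G$ is positive if and only if the same holds in all these graphs. So assume that all labels are $+$ or $-$.

Introduce an indeterminate $z_e$ for each edge $e$ of $H$. Form $K$ with $\Omega=I$ and with entries $\pm z_e$ in $M_{\mathbf{VU}}$, signed as in a model. Form $\overline K$ by replacing each $\pm z_e$ in $K$ with $z_e$. For a set of edges $\pi$, write $z^\pi=\prod_{e\in\pi}z_e$. Then $s(\pi)w(\pi)$ is $z^\pi$ for a positive system and $-z^\pi$ for a negative one.

I claim that for every system $\pi$,
$$\operatorname{per}\overline K[\pi]\equiv D(\pi)\pmod 4,\qquad D(\pi)\equiv\sum_{\mu}(z^\mu)^2\pmod 2,\tag{3}$$
where $\mu$ ranges over the anchors of $\pi$.

Expand both $\operatorname{per}\overline K[\pi]$ and $D(\pi)=(-1)^{|\mathbf W|}\det K[\pi]$ over permutations. A contributing involution fixes no variable node, and each of its transpositions joins a variable node to an equation node. Such involutions are therefore exactly the anchors. Each has sign $(-1)^{|\mathbf W|}$, and so contributes $+(z^\mu)^2$ to both expressions.

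Every other permutation has a cycle of length at least three. Fix an order of the nodes, and reverse the cycle containing the first node that lies on such a cycle. This pairs off the remaining permutations. Paired permutations have the same sign and, by symmetry of the matrices, the same product of entries. A pair thus contributes $2m$ to the permanent and $\pm2m$ to $D(\pi)$, for some monomial $m$. This proves (3).

Lemma 3, together with (1) and (3), now gives
$$\operatorname{per}\overline K^{\,*}-N\equiv 2F\pmod 4,\qquad F=\sum_{\pi\ \mathrm{negative}}\ \sum_{\mu\ \text{anchor of}\ \pi}z^\pi(z^\mu)^2 .\tag{4}$$
A monomial of $F$ determines $\pi$, as its edges of exponent one, and $\mu$, as its edges of exponent two. Hence $F$ is non-zero modulo 2 exactly when there is a negative anchored system. Its degree is at most the number $h$ of nodes of $H$.

Put $d=\lceil\log_2 2h\rceil$. Substitute for each $z_e$ an independent, uniformly random polynomial in $t$ of degree less than $d$ with coefficients in $\{0,1\}$. Compute the left side of (4) in $\mathbb Z_4[t]$. This takes polynomial time, since it involves one permanent and one determinant. Report that the inequality is entailed if the result is zero.

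By (4), the result is zero exactly when $F$ evaluates to zero in $\mathbb F_2[t]$. If there is no negative anchored system, this always happens. Otherwise it happens with probability at most $h/2^d\le1/2$. Theorem 2 completes the proof. ∎

Repetition makes the probability of error exponentially small. To test $\Delta\le0$, use $\operatorname{per}\overline K^{\,*}+N$, which picks out the positive systems instead.

## 5. STABLE FEEDBACK MODELS

So far, as in Spirtes (1995), the coefficients have been restricted only by solvability of the equations. When a model describes an equilibrium, one may want more. Call a model **stable** if every principal minor of $M$ is positive. This holds if iterating the equations converges whichever variables are held fixed, that is, if every principal submatrix of $B$ has spectral radius less than one. In particular it holds for acyclic models and for models with small coefficients.

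Stability does not affect entailed zeros, since a polynomial that vanishes on a non-empty open set vanishes identically. It does affect signs. Moreover, the signs possible in stable models cannot be found by examining acyclic subgraphs. Consider
$$Y=X+\delta C+\varepsilon_Y,\qquad C=\delta Y+S+\varepsilon_C,\qquad Z=C-\kappa S+\varepsilon_Z,$$
with $X$, $S$ and the three errors uncorrelated. Deleting either feedback edge makes $\rho_{XY\cdot Z}$ positive. With both present and the three errors set to zero, $Z=0$ forces
$$X=\Big(1-\frac{\delta^2\kappa}{\kappa-1}\Big)Y .$$
So for any $0<\delta<1$, however small, $\rho_{XY\cdot Z}$ is negative if $1<\kappa<1/(1-\delta^2)$ and the three error variances are small enough.

For the rest of this section $G$ is directed, all labels are $+$ or $-$, and $k=1$. Let $m_{vu}\in\{1,-1,0\}$ be the sign that $G$ prescribes for $M_{vu}$.

A **witness** consists of a set $\mathbf R$ of $|\mathbf U|-1$ vertices and a function $x:\mathbf V\to\{1,-1,0\}$ with $x_X=1$, $x_Y=-1$ and $x=0$ on $\mathbf Z$. Writing $\mathbf P=\{v:x_v\ne0\}$, it must satisfy two conditions:

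1. Every vertex of $\mathbf P$ is reached from $\mathbf P\setminus\mathbf R$ by a directed path within $\mathbf P$, possibly of length zero, on which each edge $u\to v$ has sign $x_ux_v$.
2. Each $r\in\mathbf R$ can be assigned either a single vertex $u\in\mathbf U\setminus\mathbf P$ with $m_{ru}\ne0$, or a pair $\{u,u'\}\subseteq\mathbf P$ with $m_{ru}x_u=-m_{ru'}x_{u'}\ne0$. The single vertices must list $\mathbf U\setminus\mathbf P$, and the pairs must list the edges of a spanning tree on $\mathbf P$, both without repetition.

**Theorem 4:** The following are equivalent.

(a) Some stable model of $G$ has $\rho_{XY\cdot\mathbf Z}<0$.

(b) There is a witness.

(c) For every $\eta>0$, some model of $G$ with all $|B_{vu}|<\eta$ has $\rho_{XY\cdot\mathbf Z}<0$.

*Proof.* Clearly (c) implies (a).

*(a) implies (b).* By (2) there is a set $\mathbf R$ such that $M_{\mathbf{RU}}$ has full row rank and a kernel vector $\xi$ with $\xi_X>0>\xi_Y$. Extend $\xi$ by zero on $\mathbf Z$, and let $x$ be its sign vector.

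Let $\mathbf Q$ be the set of vertices of $\mathbf P$ not reached as in condition 1, and suppose that it is non-empty. Then $\mathbf Q\subseteq\mathbf R$, so for $v\in\mathbf Q$,
$$(M_{\mathbf{QQ}}\xi_{\mathbf Q})_v=\sum_{u\in\mathbf P\setminus\mathbf Q}B_{vu}\xi_u .$$
No term on the right has the sign of $\xi_v$, since otherwise $v$ would be reached. Hence $(M_{\mathbf{QQ}}+L)\xi_{\mathbf Q}=0$ for a non-negative diagonal matrix $L$. But expanding $\det(M_{\mathbf{QQ}}+L)$ in principal minors of $M$ shows that it is positive. This contradiction proves condition 1. (It is the sign non-reversal argument of Gale and Nikaido, 1965.)

For $r\in\mathbf R$, the numbers $M_{ru}\xi_u$ with $u\in\mathbf P$ sum to zero. Split the positive ones proportionally among the negative ones. This writes row $r$ of $M_{\mathbf{RU}}$ as a sum of vectors whose non-zero entries agree in sign with that row. Each summand either has a single entry, lying outside $\mathbf P$, or has two entries, lying in $\mathbf P$, and is orthogonal to $\xi$.

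Determinants are linear in each row, so one summand can be chosen from each row with the rank remaining $|\mathbf U|-1$. Chosen rows of the first kind span at most $|\mathbf U\setminus\mathbf P|$ dimensions, and those of the second kind at most $|\mathbf P|-1$. Both bounds are therefore attained. After column $u\in\mathbf P$ is multiplied by $\xi_u$, rows of the second kind become multiples of edge incidence vectors. Being independent, they form a spanning tree. This proves condition 2.

*(b) implies (c).* Fix a small $\theta>0$. For $v\in\mathbf P$, let $j(v)$ be the least length of a path as in condition 1. For $v\in\mathbf P\cap\mathbf R$, let $p(v)$ precede $v$ on such a shortest path. Put $\xi_v=x_v\theta^{j(v)}$ on $\mathbf P$ and $\xi_v=0$ elsewhere.

Define two matrices $A$ and $T$ with rows indexed by $\mathbf R$ and columns by $\mathbf V$. Writing $e_v$ for a unit row, row $r$ of $A$ is $e_r-(\xi_r/\xi_{p(r)})e_{p(r)}$ if $r\in\mathbf P$, and $e_r$ otherwise. Row $r$ of $T$ is
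$$m_{ru}e_u\qquad\text{or}\qquad \frac{m_{ru}}{|\xi_u|}e_u+\frac{m_{ru'}}{|\xi_{u'}|}e_{u'},$$
according to the assignment in condition 2. Then $A\xi=T\xi=0$.

By condition 2, the minor of $T$ on the columns $\mathbf U\setminus\{X\}$ is non-zero. The same minor of $A+tT$ is thus a non-zero polynomial in $t$, and is non-zero for all small $t>0$. Fix such a $t$. Divide each row $r$ of $A+tT$ by its entry in column $r$, which is at least 1, and add unit rows for the vertices outside $\mathbf R$. This gives a matrix $M=I-B$. If $t$ is small enough, its coefficients are less than $2\theta$ in absolute value, and each is zero or has the prescribed sign. The kernel of $M_{\mathbf{RU}}$ is spanned by $\xi_{\mathbf U}$.

Give the edges with zero coefficients sufficiently small values of the prescribed signs. The kernel is still a line whose $X$ and $Y$ coordinates have opposite signs, and $M$ is invertible because $\theta$ is small. Letting the term for $\mathbf R$ dominate in (2) proves (c). ∎

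**Theorem 5:** Deciding whether $\rho_{XY\cdot\mathbf Z}\ge0$ in every stable model of $G$ is coNP-complete. It remains so when $\mathbf Z$ is empty.

*Proof.* A witness, together with its assignment, can be checked in polynomial time. So Theorem 4 places the problem in coNP.

It is NP-complete to decide whether a directed graph has a directed path of even length, without repeated vertices, from a given vertex $a$ to a given vertex $Y$ (LaPaugh and Papadimitriou, 1984). Given an instance, add a new vertex $X$ and an edge $X\to a$, and label every edge $-$. Since $X$ has no parents, Lemma 3 applied to $M^\top$ gives
$$\operatorname{Cov}(X,Y)=\Omega_{XX}(M^{-1})_{YX}=\Omega_{XX}\sum_\gamma w(\gamma)\frac{\det M[\gamma]}{\det M}.$$
Here $\gamma$ ranges over directed paths from $X$ to $Y$ without repeated vertices, and $w(\gamma)$ is the product of the coefficients on $\gamma$.

If there is no even path from $a$ to $Y$, every $w(\gamma)$ is positive, and the covariance is non-negative in every stable model. Otherwise some $\gamma$ has odd length. Give its edges the coefficient $-1$, and let all other coefficients tend to zero. All principal minors of $M$ tend to 1 and the covariance tends to $-\Omega_{XX}$. So some stable model has a negative covariance. ∎

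## 6. CONCLUSION

For linear models, d-separation is the unsigned case of a criterion that determines every entailed weak sign of a minor of the covariance matrix. The criterion can be tested efficiently even with feedback and correlated errors. Assuming stability makes no difference to entailed zeros, but makes the problem for signs coNP-complete.

Several questions remain. Can the algorithm of Theorem 3 be made deterministic? A factor $D(\pi)$ can vanish at special parameter values; when is a strict inequality entailed? Does Theorem 4 extend to correlated errors and to larger minors?

Finally, the results here concern second moments. They hold for all error distributions with finite, non-singular covariance, and for normal errors they give the direction of conditional dependence itself. I do not know whether, for independent log-concave errors, positivity of all anchored routes makes $Y$ stochastically increasing in $X$ given $\mathbf Z$.
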